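# When a fixed penalty suffices: a sharp condition and the exact accuracy of the stochastic nested primal-dual method

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the multiplier update achieves in the stochastic nested primal-dual (STEP) method of Jin and Wang, a single-loop linearized augmented Lagrangian method for composition optimization with nonconvex inequality constraints. Its existing analysis needs a penalty $\beta$ of order $1/\epsilon$ and dual step sizes with bounded sum. Under the Mangasarian–Fromovitz constraint qualification (MFCQ), we prove that constant parameters suffice for all objectives if and only if every face of the constraint system satisfies a linear error bound. If this condition holds, STEP with a fixed penalty and the classical multiplier update finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ iterations and $\mathcal O(\epsilon^{-4})$ samples. If it fails, every choice of constant parameters has a periodic orbit for some smooth objective with two additional free variables. We also find the worst-case accuracy under MFCQ alone. For a primal step of order $1/\beta$ and a dual step $\rho\in(0,\beta]$, it equals $\Theta\big(1/\beta+\sqrt{\min\{\rho,1/\rho\}/\beta}\big)$. One quadratically constrained problem in five variables attains this bound for all parameters at once. Consequently, the worst-case iteration complexity of STEP under MFCQ is $\Theta(\epsilon^{-3})$, and it is $\Omega(\epsilon^{-4})$ when the penalty is bounded.

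**Keywords:** Composition, nonconvex constraints, augmented Lagrangian function, fixed penalty, error bound, periodic orbit, iteration complexity

**Mathematics Subject Classification 2020:** 65K05, 90C30, 90C46, 90C60

## 1 Introduction

We study the constrained composition problem

$$\min_{x\in\mathbb R^n}\ \Gamma(x):=f(h(x))\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m.\tag{1.1}$$

Here $f=\mathbb E_\xi[F(\cdot;\xi)]$ and $h=\mathbb E_\phi[H(\cdot;\phi)]$ are accessible only through samples, whereas $g=(g_1,\dots,g_m)^T$ is evaluated exactly. All functions are smooth, and none is assumed convex. Jin and Wang [11] proposed the STEP method for this problem. Their formulation also contains a convex set constraint and a convex regularizer, which we leave out. Each iteration of STEP takes one gradient step of size $\alpha$ on the augmented Lagrangian (AL) function with penalty $\beta$, followed by one multiplier step of size $\rho$.

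The purpose of a multiplier update is to avoid a large penalty. The guarantees in [11], however, require $\beta$ of order $1/\epsilon$ and $\rho=\mathcal O(1/K)$ for a run of $K$ iterations. The multipliers then travel a bounded total distance, and feasibility comes from the penalty through a nonsingularity condition (NSC). In contrast, the portfolio experiment in [11] uses the classical step $\rho=\beta$. The continuous-time discussion in that paper shows the difficulty: the primal step lowers the AL function, the dual step raises it, and it is unclear which prevails. We ask for which constraints STEP converges with a fixed penalty, and how accurate it can be for the others.

Without functional constraints, the nested objective is well understood. Tracking the inner function by a moving average goes back to [19], and [8] attains $\mathcal O(\epsilon^{-4})$ samples. With nonconvex constraints, penalty and AL methods under conditions of NSC type are analyzed in [1, 13, 15, 17], all with penalties that grow as $\epsilon$ decreases. Alacaoglu and Wright [1] ask whether a constant penalty and large dual steps can give $\mathcal O(\epsilon^{-3})$ iterations.

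The closest fixed-penalty results modify the iteration. For linear constraints, Zhang and Luo [21, 22] observe numerically that the plain method can oscillate, and they obtain $\mathcal O(\epsilon^{-2})$ iterations by adding a smoothed proximal term. Liu et al. [14] obtain this order for equality constraints under uniform linear independence (LICQ), solving a linear system at each step. Zhu and Li [23] combine smoothing, dual truncation and prox-linear subproblems. They need $\mathcal O(\epsilon^{-3})$ subproblems under MFCQ, and $\mathcal O(\epsilon^{-2})$ if LICQ and strict complementarity also hold at the KKT points. For Lipschitz convex composite problems, Li et al. [12] prove an $\Omega(\epsilon^{-4})$ bound for a family containing the constant-penalty linearized AL method. They also reach $\mathcal O(\epsilon^{-5/2})$ through dual regularization and extrapolation. For methods that minimize the AL function globally, Dolgopolik [7] relates bounded penalties to the existence of saddle points. These works do not characterize the constraints on which the plain single-loop iteration converges.

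### 1.1 Contributions

A *face* of the constraint system is obtained by turning some inequalities into equalities. The *facial error bound* (FEB) requires a linear error bound for each face. NSC provides this bound only for the feasible set itself. Assuming MFCQ and a bounded near-feasible set, we prove that FEB is necessary and sufficient for STEP to converge with constant parameters on all objectives (Theorem 4.2).

The sufficiency part needs no smoothing, no safeguard on the multipliers and no strict complementarity. Boundedness of the multipliers is proved rather than assumed. Under FEB it improves the $\mathcal O(\epsilon^{-3})$ iterations and $\mathcal O(\epsilon^{-5})$ samples of [11] to $\mathcal O(\epsilon^{-2})$ and $\mathcal O(\epsilon^{-4})$. These are the orders of the lower bounds for unconstrained problems [4, 5]. The necessity part turns any violation of FEB into a periodic orbit. For example, adding the redundant bound $x_1\le1$ to the unit disc destroys the guarantee for every penalty.

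Without FEB, we show that the worst-case accuracy of STEP with $\alpha$ of order $1/\beta$ is, up to constant factors,

$$\mathcal E(\beta,\rho):=\frac1\beta+\sqrt{\frac{\min\{\rho,1/\rho\}}{\beta}}\tag{1.2}$$

(Theorems 3.2 and 4.3). Thus the tiny dual steps of [11] and the classical step $\rho=\beta$ are both optimal, while $\rho\approx1$ is the worst choice. The order $\epsilon^{-3}$ in [11] cannot be improved by any constant parameters when bounded initial multipliers are allowed. For this iteration, the question in [1] therefore has a negative answer (Corollary 4.4). Table 1 compares the results.

| Method | Constraints | Added mechanism | Iterations |
|---|---|---|---|
| [21, 22] | linear | smoothing | $\mathcal O(\epsilon^{-2})$ |
| [14] | equalities, LICQ | linear systems | $\mathcal O(\epsilon^{-2})$ |
| [23] | MFCQ | smoothing, dual truncation and regularization, subproblems | $\mathcal O(\epsilon^{-3})$ |
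| STEP+ [11] | NSC | $\beta\sim1/\epsilon$, $\rho=\mathcal O(1/K)$ | $\mathcal O(\epsilon^{-3})$ |
| STEP (Corollary 3.3) | MFCQ and FEB | none | $\mathcal O(\epsilon^{-2})$ |
| STEP (Theorem 4.1) | MFCQ, FEB fails | none | can cycle |
| STEP (Corollaries 3.3, 4.4) | MFCQ | $\beta=\rho\sim1/\epsilon$ | $\Theta(\epsilon^{-3})$ |

Table 1: Iteration complexities of AL-type methods for nonconvex problems.

Several tools come from earlier work. Lemma 3.1 is a nonconvex version of the one-step estimate for linearized AL methods [20]. The Moreau envelope serves as a potential in [6]. Dual error bounds and exponentially averaged iterates appear in [21, 22]; here the averaged iterates enter only the analysis. Truncating the gradient estimate follows [15]. A condition close to FEB was used in [2] to study second-order stationarity. The example in Theorem 4.3 builds on degenerate programs of the kind studied in [3].

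### 1.2 Notations and organization

We write $[m]=\{1,\dots,m\}$, and $[v]_\pm=\max(\pm v,0)$ componentwise. The symbols $\odot$, $\|\cdot\|$ and $\mathbf d(x,Y)$ denote the Hadamard product, the Euclidean or spectral norm, and the distance to $Y$, with $\mathbf d(x,\emptyset)=\infty$. The Jacobian of $g$ is $J$. For $S\subseteq[m]$, $g_S$ and $J_S$ consist of the rows indexed by $S$. The feasible set $\mathcal X$ is assumed nonempty. Finally, $\|\Gamma\|_{1,1}$ is the largest of $\sup|\Gamma|$, $\sup\|\nabla\Gamma\|$ and the Lipschitz constant of $\nabla\Gamma$.

Section 2 describes the algorithm and defines FEB. Section 3 proves the upper bounds. Section 4 states the converse results, whose constructions are given in the appendix. Section 5 concludes.

## 2 Algorithm description

Let $\ell(x,w):=\Gamma(x)+\langle w,g(x)\rangle$ be the Lagrangian. The AL function is

$$\mathcal L_\beta(x,z):=\Gamma(x)+\Psi_\beta(x,z),\qquad\Psi_\beta(x,z):=\frac{\|[z+\beta g(x)]_+\|^2-\|z\|^2}{2\beta}.$$

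We have $\nabla_x\Psi_\beta(x,z)=J(x)^T[z+\beta g(x)]_+$. The function $\Psi_\beta(x,\cdot)$ is concave, and its gradient $\max(g(x),-z/\beta)$ is $(1/\beta)$-Lipschitz in $z$.

Algorithm 2.1 is STEP with constant parameters. The only change from [11] is that the gradient estimate is projected onto a ball known to contain $\nabla\Gamma$. This has no effect when gradients are exact.

**Algorithm 2.1** (STEP)

**Input:** $x^0$, $y^0$, $z^0\ge0$; parameters $\alpha>0$, $0<\rho\le\beta$, $\eta\in(0,1]$, $M\ge\sup\|\nabla\Gamma\|$; a batch size $P$ and an integer $K$.

For $k=0,\dots,K-1$:

1. From three fresh independent batches of size $P$, form sample means $\overline H$, $\overline{\nabla H}$ and $\overline{\nabla F}$.
2. Set $y^{k+1}=(1-\eta)y^k+\eta\overline H(x^k)$.
3. Let $G^k$ be the projection of $\overline{\nabla H}(x^k)^T\,\overline{\nabla F}(y^{k+1})$ onto $\{v:\|v\|\le M\}$.
4. Set $\bar z^k=[z^k+\beta g(x^k)]_+$, $\ p^k=G^k+J(x^k)^T\bar z^k$ and $x^{k+1}=x^k-\alpha p^k$.
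5. Set $e^k=\max(g(x^{k+1}),-z^k/\beta)$ and $z^{k+1}=z^k+\rho e^k$.

**Output:** $x^\iota$, with $\iota$ uniform on $[K]$.

Since $\rho\le\beta$, all $z^k$ are nonnegative. We call the start *admissible* if $\|[g(x^0)]_+\|\le1/\beta$ and $\|z^0\|\le1$. Any feasible $x^0$ with $z^0=0$ qualifies. Under a global NSC, an admissible start can be found by minimizing $\|[g]_+\|^2$, as in the first stage of STEP+ [11].

**Definition 2.1.** For $w\ge0$, let

$$\operatorname{Res}(x,w):=\|\nabla_x\ell(x,w)\|+\|[g(x)]_+\|+\|w\odot g(x)\|,\qquad\operatorname{Res}(x):=\inf_{w\ge0}\operatorname{Res}(x,w).$$

A random point $x$ is *$\epsilon$-stationary* if $\mathbb E[\operatorname{Res}(x,w)]\le\epsilon$ for some random $w\ge0$.

This agrees with the definition in [11] up to a factor of three.

Once $z_i>0$, the AL function penalizes small values of $g_i$ of either sign, so it treats the $i$th constraint as an equality. This motivates our main condition. For $S\subseteq[m]$, let $q_S(x)\in\mathbb R^m$ have entries $g_i(x)$ for $i\in S$ and $[g_i(x)]_+$ for $i\notin S$. The corresponding face is $\mathcal X_S:=\{x:q_S(x)=0\}$.

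**Definition 2.2.** The constraints satisfy the *facial error bound* (FEB) if there are $\kappa,\delta>0$ such that, for every $S\subseteq[m]$,

$$\mathbf d(x,\mathcal X_S)\le\kappa\|q_S(x)\|\quad\text{whenever }\|q_S(x)\|\le\delta.$$

Affine constraints satisfy FEB by Hoffman's theorem [9]. If $\{x:\|[g(x)]_+\|\le\delta\}$ is bounded for some $\delta>0$, then FEB follows from the constant rank constraint qualification, and in particular from LICQ. The reason is that the constant rank condition passes to each face and implies a local error bound [10, 16].

For a case where FEB fails, consider on $\mathbb R^2$

$$g_1(x)=\sqrt{1+\|x\|^2}-\sqrt2,\qquad g_2(x)=x_1-1.\tag{2.1}$$

These convex constraints describe the unit disc and satisfy Slater's condition. However, $\mathcal X_{\{2\}}=\{(1,0)\}$ while $\|q_{\{2\}}(1,t)\|=\mathcal O(t^2)$.

## 3 Theoretical analysis

### 3.1 Preliminaries

**Assumption 3.1.** $\Gamma$ is bounded below, $\|\nabla\Gamma\|\le M$ and $\|J\|\le L_g$. The maps $\nabla\Gamma$ and $J$ are Lipschitz with constants $L_\Gamma$ and $L_J$. All four constants are positive.

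**Assumption 3.2.** (Uniform MFCQ) There are $\kappa,\delta>0$ such that $\|w\|\le\kappa\|J(x)^Tw\|$ whenever $w\ge0$ is supported in $S$ and $\|q_S(x)\|\le\delta$.

If the near-feasible set is bounded, compactness shows that Assumption 3.2 is equivalent to MFCQ at every feasible point. Taking $w=[g(x)]_+$ gives the NSC of [11] near $\mathcal X$. It follows that

$$\mathbf d(x,\mathcal X)\le\kappa\|[g(x)]_+\|\quad\text{whenever }\|[g(x)]_+\|\le\delta.\tag{3.1}$$

Indeed, for $\kappa'>\kappa$, let $u$ minimize $\|[g(u)]_+\|+\|u-x\|/\kappa'$. Then $\|u-x\|\le\kappa'\|[g(x)]_+\|$. Moreover $u$ is feasible, since otherwise the first term has a gradient of norm at least $1/\kappa$ at $u$.

Throughout this section the start is admissible and

$$\alpha=a/\beta\quad\text{for a fixed }a\in\big(0,1/(8L_g^2)\big].\tag{3.2}$$

The letter $C$ denotes constants that depend only on $a$ and on the constants in the assumptions. When FEB is assumed, we use the same $\kappa,\delta$ for it. Define

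$$\Delta:=\Gamma(x^0)-\inf\Gamma,\qquad\omega^k:=G^k-\nabla\Gamma(x^k),\qquad D_k:=\frac\alpha4\|p^k\|^2+\frac\beta4\|e^k\|^2.$$

Then $\|\omega^k\|\le2M$. All estimates before Section 3.4 hold for every realization of the errors $\omega^k$.

Let $\tilde z^k:=z^k+\beta e^k=[z^k+\beta g(x^{k+1})]_+$, and let $S_k$ be its support. We have $e^k\ge g(x^{k+1})$, with equality on $S_k$. Hence

$$\|[g(x^{k+1})]_+\|\le\|q_{S_k}(x^{k+1})\|\le\|e^k\|,\qquad\|\tilde z^k-\bar z^k\|\le aL_g\|p^k\|,\qquad\|z^{k+1}-\tilde z^k\|\le\beta\|e^k\|.\tag{3.3}$$

Since $\rho\le\beta$, we also have, for every $w$,

$$\frac{\|z^{k+1}-w\|^2-\|z^k-w\|^2}{2\rho}\le\langle z^k-w,e^k\rangle+\frac\beta2\|e^k\|^2.\tag{3.4}$$

**Lemma 3.1.** *Let Assumption 3.1 hold, and suppose $L_\Gamma+L_J\|\bar z^k\|\le L\le1/(8\alpha)$. Then, for all $x$,*

$$\|\nabla_x\mathcal L_\beta(x,z^k)-\nabla_x\mathcal L_\beta(x^k,z^k)\|\le\frac{\|x-x^k\|}{4\alpha},\qquad\|\nabla_x\ell(x^{k+1},\tilde z^k)\|\le2\|p^k\|+\|\omega^k\|.\tag{3.5}$$

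*Moreover, for all $u\in\mathbb R^n$ and $w\ge0$,*

$$\begin{aligned}&\frac{\|x^{k+1}-u\|^2-\|x^k-u\|^2}{2\alpha}+\langle z^k-w,e^k\rangle+\frac\beta2\|e^k\|^2+D_k\\&\qquad\le\ell(u,\bar z^k)-\ell(x^{k+1},w)+\frac L2\|x^k-u\|^2+\|\omega^k\|\,\|x^{k+1}-u\|.\end{aligned}\tag{3.6}$$

*Proof.* The map $\nabla_x\ell(\cdot,\bar z^k)$ is $L$-Lipschitz. The first difference in (3.5) equals

$$\nabla_x\ell(x,\bar z^k)-\nabla_x\ell(x^k,\bar z^k)+J(x)^T\big([z^k+\beta g(x)]_+-\bar z^k\big).$$

Its norm is at most $(L+\beta L_g^2)\|x-x^k\|$, which gives the first bound. Taking $x=x^{k+1}$ gives the second, because $\nabla_x\mathcal L_\beta(x^k,z^k)=p^k-\omega^k$.

For (3.6), drop the index $k$ and write $x^+=x^{k+1}$. The first term of (3.6) equals $-\langle p,x^+-u\rangle-\frac\alpha2\|p\|^2$. By smoothness,

$$\langle p-\omega,x^+-u\rangle\ge\ell(x^+,w)-\ell(u,\bar z)+\langle\bar z-w,g(x^+)\rangle-\frac L2\big(\alpha^2\|p\|^2+\|x-u\|^2\big).$$

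Write $g(x^+)=e-t$ with $t=[z+\beta g(x^+)]_-/\beta\ge0$. The scalar inequality $[b]_+[b']_-\le(b-b')^2/4$ gives $\langle\bar z,t\rangle\le\frac14\beta L_g^2\alpha^2\|p\|^2$. By (3.3) and Young's inequality,

$$\langle\bar z-w,e\rangle=\langle z-w,e\rangle+\beta\|e\|^2+\langle\bar z-\tilde z,e\rangle\ge\langle z-w,e\rangle+\tfrac34\beta\|e\|^2-\beta L_g^2\alpha^2\|p\|^2.$$

Combine these estimates with $\langle w,t\rangle\ge0$. The remaining coefficient of $\alpha\|p\|^2$ is at least $\frac12-\frac1{16}-\frac5{32}>\frac14$. □

The next lemma shows that the multipliers stay bounded for every dual step size.

**Lemma 3.2.** *Under Assumptions 3.1 and 3.2 there are constants $B$ and $\beta_0$ such that, for all $\beta\ge\beta_0$, $\rho\in(0,\beta]$ and $k\ge0$,*

$$\|z^k\|,\ \|\bar z^k\|,\ \|\tilde z^k\|,\ \|p^k\|,\ \beta\|e^k\|,\ \beta\,\mathbf d(x^k,\mathcal X)\ \le\ B.$$

*Proof.* Let $\chi_j:=\beta\,\mathbf d(x^j,\mathcal X)$. By (3.1), $\chi_0\le\kappa$. We prove by induction that $\|z^j\|\le B_1$ and $\chi_j\le B_2$, for constants chosen below.

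Suppose this holds for $j\le k$. Then $\|\bar z^j\|\le B_1+L_gB_2$. By step 4 and (3.3), all six quantities with index $j\le k$ are bounded by a number $B$ determined by $B_1$ and $B_2$. Put $L:=L_\Gamma+L_JB$, and take $\beta_0$ so large that $\alpha L\le1/8$, $B/\beta\le\delta$ and $LB_2^2\le2\beta$. The constants $C_0,c_1,C_1$ below do not depend on $B_1$ or $B_2$.

Assumption 3.2, (3.1), (3.3) and (3.5) give

$$\chi_{j+1}\le\kappa\beta\|e^j\|,\qquad\|z^{j+1}\|\le\kappa(2\|p^j\|+3M)+\beta\|e^j\|.$$

Hence $\chi_{j+1}^2+\|z^{j+1}\|^2\le C_0(\beta D_j+1)$.

Apply (3.6) with $w=0$ and with $u$ a feasible point nearest to $x^j$. Then $\ell(u,\bar z^j)\le\Gamma(u)$ and $\beta\|x^{j+1}-u\|\le\chi_{j+1}+2a\|p^j\|$. So $\beta$ times the right-hand side of (3.6) is at most

$$3M\big(\kappa\beta\|e^j\|+2a\|p^j\|\big)+1\le\tfrac12\beta D_j+C_0.$$

We obtain, for $j\le k$,

$$\frac{\chi_{j+1}^2-\chi_j^2}{2a}+\Big[\beta\langle z^j,e^j\rangle+\frac{\beta^2}2\|e^j\|^2\Big]+c_1\big(\chi_{j+1}^2+\|z^{j+1}\|^2\big)\le C_1.\tag{3.7}$$

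By (3.4), the bracket is at least $\frac\beta{2\rho}(\|z^{j+1}\|^2-\|z^j\|^2)$. Thus $\|z^j\|^2+\frac\rho{a\beta}\chi_j^2$ can increase only when $\chi_{j+1}^2+\|z^{j+1}\|^2\le C_1/c_1$. It follows that

$$\|z^{k+1}\|^2\le B_1^2:=\max\{1+\kappa^2/a,\ (1+1/a)C_1/c_1\}.$$

The bracket is also at least $-\|z^j\|^2/2$. The same reasoning applied to $\chi_j$ gives

$$\chi_{k+1}^2\le B_2^2:=\max\{\kappa^2,\ (C_1+B_1^2/2)/c_1\}.$$

This closes the induction. □

From now on $L:=L_\Gamma+L_JB$ and $\beta\ge\beta_0$, so Lemma 3.1 applies at every iteration. By (3.3) and (3.5),

$$\operatorname{Res}(x^{k+1},\tilde z^k)\le2\|p^k\|+\|\omega^k\|+(1+B)\|e^k\|.\tag{3.8}$$

### 3.2 Convergence with a fixed penalty

We compare $z^k$ with the multipliers of a proximal problem centered at $x^k$. These multipliers need not be unique. The role of FEB is to make their set depend on the center in a Lipschitz way. Define

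$$B':=\max\{(1+\kappa)(3M+1),\,2B+2M+1\},\qquad L':=L_\Gamma+L_J(1+2\kappa)B',\qquad\lambda:=\frac1{2L'},$$

$$\Gamma_\lambda(x):=\min_{u\in\mathcal X}\Big\{\Gamma(u)+\frac{\|u-x\|^2}{2\lambda}\Big\},\qquad R_x(u,w):=\nabla_x\ell(u,w)+\frac{u-x}\lambda.$$

Let $\mathcal C:=\{(u,w):u\in\mathcal X,\ w\ge0,\ w\odot g(u)=0\}$.

**Lemma 3.3.** *Let Assumptions 3.1 and 3.2 and FEB hold, and let $\mathbf d(x,\mathcal X)\le\lambda$. The problem defining $\Gamma_\lambda(x)$ has a unique solution $\hat x$. Its multiplier set*

$$Z(x):=\{w:(\hat x,w)\in\mathcal C,\ R_x(\hat x,w)=0\}$$

*is nonempty, closed and contained in the ball of radius $B'$. If $(u_0,w_0)\in\mathcal C$ and both $\|w_0\|$ and $\|R_x(u_0,w_0)\|$ are at most $B'$, then*

$$\mathbf d(w_0,Z(x))\le2\kappa\|R_x(u_0,w_0)\|.\tag{3.9}$$

*Proof.* Such pairs $(u_0,w_0)$ exist: take a feasible point nearest to $x$ and $w_0=0$. Fix any such pair. Let $(u,w)$ minimize the coercive function

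$$\|R_x(u,w)\|+\frac{\|w-w_0\|}{2\kappa}$$

over the closed set $\mathcal C$. Then $\|w-w_0\|\le2\kappa\|R_x(u_0,w_0)\|$, so $\nabla_x\ell(\cdot,w)$ is $L'$-Lipschitz. We claim that $R:=R_x(u,w)$ vanishes.

Suppose not. Let $S$ be the support of $w$, let $A\supseteq S$ be the active set at $u$, and write $J=J(u)$. Put

$$\mathcal T:=\{d:J_Sd=0,\ J_{A\setminus S}d\le0\},\qquad\mathcal W:=\{\mu:\mu_{A\setminus S}\ge0,\ \mu_{[m]\setminus A}=0\}.$$

Moreau's decomposition gives $-R=d+v$, with $d\in\mathcal T$, $v$ in the polar cone of $\mathcal T$, and $d\perp v$. One of $d$ and $v$ has norm at least $\|R\|/\sqrt2$.

*Case 1: $\|d\|\ge\|R\|/\sqrt2$.* As $t\downarrow0$ we have $q_S(u+td)=\mathcal O(t^2)$. So FEB gives points $u_t=u+td+\mathcal O(t^2)$ in $\mathcal X_S$. Then $(u_t,w)\in\mathcal C$, and for small $t$,

$$\|R_x(u_t,w)\|\le\|R\|-t\|d\|\Big(\frac{\|d\|}{\lambda\|R\|}-L'\Big)+\mathcal O(t^2)<\|R\|.$$

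This contradicts minimality.

*Case 2: $\|v\|\ge\|R\|/\sqrt2$.* For any $b\in\mathbb R^n$ we have $q_S(u+tb)=t\,\Pi_{\mathcal W}(Jb)+o(t)$, where $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$. Let $u_t\in\mathcal X_S$ be nearest to $u+tb$. By FEB, $(u_t-u)/t$ has a cluster point $d'$ with $\|b-d'\|\le\kappa\|\Pi_{\mathcal W}(Jb)\|$. This point lies in $\mathcal T$. Therefore

$$\langle v,b\rangle\le\langle v,b-d'\rangle\le\kappa\|v\|\,\|\Pi_{\mathcal W}(Jb)\|=\max\{\langle J^T\mu,b\rangle:\mu\in\mathcal W,\ \|\mu\|\le\kappa\|v\|\}.$$

By separation, $v=J^T\mu$ for some $\mu\in\mathcal W$ with $\|\mu\|\le\kappa\|v\|$. For small $t>0$ the pair $(u,w+t\mu)$ lies in $\mathcal C$. It changes the minimized function by at most

$$-\frac{t\|v\|^2}{\|R\|}+\frac{t\|v\|}2+\mathcal O(t^2)<0,$$

which is again a contradiction.

Thus $R=0$, so $u$ minimizes the strongly convex function $\ell(\cdot,w)+\|\cdot-x\|^2/(2\lambda)$. This function minorizes the proximal objective on $\mathcal X$ and equals it at $u$. Hence $u=\hat x$ is the unique solution and $w\in Z(x)$, which proves (3.9).

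Finally, comparing $\hat x$ with a nearest feasible point gives $\|\hat x-x\|\le\mathbf d(x,\mathcal X)+2\lambda M$. Assumption 3.2 then bounds every element of $Z(x)$ by $\kappa(3M+1)$. □

**Theorem 3.1. (Sufficiency)** *Under Assumptions 3.1 and 3.2 and FEB, there is a constant $\rho_0$ such that, for all $\beta\ge\rho\ge\rho_0$ and all $K$,*

$$\sum_{k=0}^{K-1}\Big(\|p^k\|^2+\operatorname{Res}(x^{k+1},\tilde z^k)^2\Big)\le C\beta^2(1+\Delta)+C\beta\sum_{k=0}^{K-1}\|\omega^k\|^2.\tag{3.10}$$

*In particular, with exact gradients every cluster point of $(x^{k+1},\tilde z^k)$ is a KKT pair.*

*Proof.* Take $\rho_0\ge\max\{\beta_0,1\}$ so large that $B/\beta\le\lambda$, $\alpha\le\lambda/8$ and $(L+1/\lambda)\kappa B\le\beta$ whenever $\beta\ge\rho_0$. Let $u$ be the proximal point of $x^k$, and let $w\in Z(x^k)$ be nearest to $z^k$. Write $d_k:=\mathbf d(z^k,Z(x^k))$.

We have $\ell(u,\bar z^k)\le\Gamma(u)=\ell(u,w)$ and $\nabla_x\ell(u,w)=(x^k-u)/\lambda$. Hence

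$$\ell(u,\bar z^k)-\ell(x^{k+1},w)\le-\frac{\|x^k-u\|^2+\|x^{k+1}-u\|^2-\alpha^2\|p^k\|^2}{2\lambda}+\frac{L'}2\|x^{k+1}-u\|^2.$$

Since $L\le L'=1/(2\lambda)$, the right-hand side of (3.6) is at most $D_k/4+\lambda\|\omega^k\|^2$. Now use (3.4), and use $u$ as a candidate in the definition of $\Gamma_\lambda(x^{k+1})$. This gives

$$\frac\lambda\alpha\big(\Gamma_\lambda(x^{k+1})-\Gamma_\lambda(x^k)\big)+\frac{\|z^{k+1}-w\|^2-d_k^2}{2\rho}\le-\frac34D_k+\lambda\|\omega^k\|^2.\tag{3.11}$$

We next apply (3.9) twice at $x^{k+1}$. First, $R_{x^{k+1}}(u,w)=\alpha p^k/\lambda$, so

$$d_{k+1}\le\|z^{k+1}-w\|+C\alpha\|p^k\|.$$

Second, FEB and (3.3) give $u'\in\mathcal X_{S_k}$ with $\|u'-x^{k+1}\|\le\kappa\|e^k\|$. Then $(u',\tilde z^k)\in\mathcal C$, and by (3.5),

$$\|R_{x^{k+1}}(u',\tilde z^k)\|\le2\|p^k\|+\|\omega^k\|+(L+1/\lambda)\kappa\|e^k\|\le B'.$$

Together with (3.3), this yields $d_{k+1}\le C(\|p^k\|+\beta\|e^k\|+\|\omega^k\|)$.

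For nonnegative numbers, $b_1\le b_2+b_3$ implies $b_1^2-b_2^2\le2b_1b_3$. Therefore

$$d_{k+1}^2-\|z^{k+1}-w\|^2\le C\alpha\|p^k\|\,d_{k+1}\le C\big(D_k+\|\omega^k\|^2\big).$$

Divide by $2\rho$ and add (3.11). After increasing $\rho_0$, the potential $V_k:=\frac\lambda\alpha\Gamma_\lambda(x^k)+\frac{d_k^2}{2\rho}$ satisfies

$$V_{k+1}\le V_k-\tfrac12D_k+C\|\omega^k\|^2.$$

Finally, $V_0-V_K\le C\beta(1+\Delta)$ and $\|p^k\|^2+\|e^k\|^2\le C\beta D_k$. Summing and using (3.8) proves (3.10). □

### 3.3 Accuracy without the facial error bound

Without FEB the multiplier sets can jump, and the preceding potential need not decrease. For large dual steps we instead take a maximum over all bounded multipliers.

**Theorem 3.2. (Attainable accuracy)** *Under Assumptions 3.1 and 3.2, for all sufficiently large $\beta$, all $\rho\in(0,\beta]$ and all $K$,*

$$\frac1K\sum_{k=1}^K\operatorname{Res}(x^k,w^k)^2\le C\Big(\frac{\beta(1+\Delta)}K+\mathcal E(\beta,\rho)^2+\frac1K\sum_{k=0}^{K-1}\|\omega^k\|^2\Big).\tag{3.12}$$

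*If $\rho\le1$, the multipliers are $w^{k+1}=\tilde z^k$. If $\rho>1$, they are given by $w^0=0$ and $w^{k+1}=(1-\gamma)w^k+\gamma\bar z^k$, with $\gamma:=(2L+3)\alpha$.*

*Proof.* For $\rho\le1$ we follow the descent argument of [11]. By (3.5) and concavity in $z$,

$$\mathcal L_\beta(x^{k+1},z^{k+1})\le\mathcal L_\beta(x^k,z^k)-\frac\alpha2\|p^k\|^2+\alpha\|\omega^k\|^2+\rho\|e^k\|^2.$$

Lemma 3.2 gives $|\Psi_\beta(x^k,z^k)|\le B^2/\beta$ and $\rho\|e^k\|^2/\alpha\le C\rho/\beta$. Summation and (3.8) prove (3.12).

Now let $\rho>1$, and take $\beta$ so large that $\gamma\le1$. Define

$$u^0=x^0,\qquad d^k:=x^{k+1}-u^k,\qquad u^{k+1}:=u^k+\gamma d^k.$$

Then $x^{k+1}-u^{k+1}=(1-\gamma)d^k$. For $w\in\mathcal B:=\{w\ge0:\|w\|\le B\}$, put

$$U_k(w):=\frac{\ell(u^k,w)}\gamma+\Big(\frac1{2\alpha}+\frac L2\Big)\|x^k-u^k\|^2+\frac{\|z^k-w\|^2}{2\rho},\qquad U_k^*:=\max_{w\in\mathcal B}U_k(w).$$

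Since $\ell(\cdot,w)+\frac L2\|\cdot\|^2$ is convex,

$$\frac{\ell(u^{k+1},w)-\ell(u^k,w)}\gamma\le\ell(x^{k+1},w)-\ell(u^k,w)+\frac L2\|d^k\|^2.$$

Add (3.6) with $u=u^k$, and use (3.4) and Young's inequality. The resulting coefficient of $\|d^k\|^2$ is at most $-\frac\gamma{2\alpha}+L+\frac12=-1$. Thus

$$U_{k+1}(w)\le U_k(w)-\|d^k\|^2+\langle\bar z^k-w,g(u^k)\rangle+\tfrac12\|\omega^k\|^2.$$

Choose $w$ to maximize $U_{k+1}$. The inequality $U_{k+1}(\bar z^k)\le U_{k+1}(w)$ gives $\langle\bar z^k-w,g(u^{k+1})\rangle\le2B^2\gamma/\rho$. Replacing $u^{k+1}$ by $u^k$ costs at most $2BL_g\gamma\|d^k\|\le\frac12\|d^k\|^2+C\gamma^2$. Hence, with $\mathcal E=\mathcal E(\beta,\rho)$,

$$U_{k+1}^*\le U_k^*-\tfrac12\|d^k\|^2+C\mathcal E^2+\tfrac12\|\omega^k\|^2.$$

Admissibility and $U_K^*\ge U_K(0)$ give $U_0^*-U_K^*\le C\beta(1+\Delta)$. Therefore

$$\sum_{k<K}\|d^k\|^2\le C\Big(\beta(1+\Delta)+K\mathcal E^2+\sum_{k<K}\|\omega^k\|^2\Big).\tag{3.13}$$

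It remains to bound the residual in terms of $d^k$. With $d^{-1}=0$ we have $d^k=(1-\gamma)d^{k-1}-\alpha p^k$. So $E^k:=\nabla_x\ell(u^k,w^k)+\frac\gamma\alpha d^{k-1}$ satisfies

$$E^{k+1}=(1-\gamma)\big[E^k+\nabla_x\ell(u^{k+1},w^k)-\nabla_x\ell(u^k,w^k)\big]+\gamma\big[\nabla_x\ell(u^{k+1},\bar z^k)-\nabla_x\ell(x^k,\bar z^k)-\omega^k\big].$$

Similarly,

$$w^{k+1}\odot g(u^{k+1})=(1-\gamma)\,w^k\odot g(u^{k+1})+\gamma\,\bar z^k\odot g(u^{k+1}).$$

Here $\|u^{k+1}-u^k\|=\gamma\|d^k\|$ and $\|u^{k+1}-x^k\|\le\|d^k\|+\alpha B$. Also $\|\bar z^k\odot g(x^k)\|\le2B^2/\beta$, because $g(x^k)=(\bar z^k-z^k)/\beta$ on the support of $\bar z^k$. Consequently $T_k:=\|E^k\|+\|w^k\odot g(u^k)\|$ obeys

$$T_0\le M,\qquad T_{k+1}\le(1-\gamma)T_k+C\gamma\big(\|d^k\|+\beta^{-1}+\|\omega^k\|\big).$$

By convexity of the square, $\sum_{k=1}^KT_k^2$ satisfies the same bound as in (3.13). The conclusion follows from

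$$\operatorname{Res}(x^{k+1},w^{k+1})\le T_{k+1}+C\|d^k\|+B/\beta.\qquad\square$$

### 3.4 Iteration and sample complexities

We use the oracle model of [11], which requires no smoothness of the individual samples.

**Assumption 3.3.** The maps $f,\nabla f,h,\nabla h$ are Lipschitz. The samples $\nabla F$, $H$ and $\nabla H$ are unbiased and have uniformly bounded variances.

**Corollary 3.3. (Iteration and sample complexities)** *Let Assumptions 3.1–3.3 hold. Fix $\eta\in(0,1]$ and take $P=\Theta(\epsilon^{-2})$.*

*(i) Under FEB, fix sufficiently large $\beta\ge\rho$, independent of $\epsilon$. Then STEP finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ iterations and $\mathcal O(\epsilon^{-4})$ samples.*

*(ii) Without FEB, STEP with $\rho=\beta=\Theta(1/\epsilon)$ does so in $\mathcal O(\epsilon^{-3})$ iterations.*

*Proof.* Here $C$ may also depend on $\eta$ and $\|y^0-h(x^0)\|$. Let $\tau_k:=\mathbb E\|y^{k+1}-h(x^k)\|^2$. By [11, Lemma 3.4], the gradient estimate before projection has mean squared error at most $C(\tau_k+1/P)$. The projection does not increase this error.

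Unbiasedness and Young's inequality give $\tau_0\le C$ and

$$\tau_k\le(1-\eta)\tau_{k-1}+C\alpha^2\,\mathbb E\|p^{k-1}\|^2+C/P.$$

Hence

$$\sum_{k<K}\mathbb E\|\omega^k\|^2\le C\Big(1+\frac KP+\frac1{\beta^2}\sum_{k<K}\mathbb E\|p^k\|^2\Big).$$

For (i), insert this in (3.10). For large $\beta$ the last sum is absorbed by the left-hand side. The mean squared residual at the output is then $\mathcal O(1/K+1/P)$.

For (ii), insert it in (3.12), and use $\|p^k\|\le B$ and $\mathcal E(\beta,\beta)=2/\beta$. The mean squared residual is $\mathcal O(\beta/K+\beta^{-2}+1/P)$. Jensen's inequality completes both parts. □

## 4 Sharpness of the results

All results in this section use exact gradients. This is the case of (1.1) in which $f$ is the identity and there is no noise. The step sizes need not satisfy (3.2).

### 4.1 Necessity of the facial error bound

We keep $g$ fixed and allow the objective two variables that do not enter the constraints:

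$$\min_{(x,s)\in\mathbb R^n\times\mathbb R^2}\Gamma(x,s)\quad\text{s.t.}\quad g(x)\le0.\tag{4.1}$$

Such variables affect neither Assumption 3.2 nor FEB.

**Assumption 4.1.** The map $g$ satisfies the conditions in Assumptions 3.1 and 3.2, and $\{x\in\mathbb R^n:\|[g(x)]_+\|\le\delta\}$ is bounded.

**Theorem 4.1. (Necessity)** *Let Assumption 4.1 hold, and suppose that FEB fails. For every $\alpha>0$ and $0<\rho\le\beta$, there are an objective with $\|\Gamma\|_{1,1}\le1$ and a strictly feasible admissible start such that the iterates of STEP on (4.1) are periodic and*

$$\min_k\operatorname{Res}\big((x^k,s^k)\big)>0.$$

*If $\rho=\beta$, one can take $z^0=0$.*

The proof is in Appendix B.1. Its idea is that near a face without an error bound, the multipliers can move while the force $\nabla_x\Psi_\beta$ hardly changes. This movement raises the AL function. We build a closed loop on which the gain exceeds all losses, and we spend the surplus on a steady rotation of $s$.

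**Theorem 4.2. (Characterization)** *Under Assumption 4.1, the following statements about STEP on (4.1) are equivalent.*

*(i) FEB holds.*

*(ii) For all sufficiently large $\beta\ge\rho$, with $\alpha$ as in (3.2), we have $\sum_k\operatorname{Res}((x^k,s^k))^2<\infty$ for every $\Gamma$ with $\|\Gamma\|_{1,1}\le1$ and every admissible start.*

*(iii) For some $\alpha>0$ and $0<\rho\le\beta$, we have $\inf_k\operatorname{Res}((x^k,s^k))=0$ for every such $\Gamma$ and start.*

*Proof.* Theorem 3.1 shows that (i) implies (ii). Clearly (ii) implies (iii). Theorem 4.1 shows that (iii) implies (i). □

For (2.1), statement (ii) holds when only $g_1$ is imposed. Once the redundant constraint $g_2$ is added, even (iii) fails.

### 4.2 Tightness of the accuracy and the iteration complexity

Identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$, let $\varsigma=e^{2\pi\mathrm i/3}$, and consider

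$$\min_{\zeta,s,t}\ t-\frac{|\zeta|^2}{40}+\frac{|\zeta-s|^2}2\quad\text{s.t.}\quad\operatorname{Re}(\bar\varsigma^{\,j}\zeta^2)-t\le0,\quad j=1,2,3.\tag{4.2}$$

Feasible points satisfy $t\ge|\zeta|^2/2$, so the origin is the unique global minimizer. Since $\partial g_j/\partial t=-1$, we have $\|J^Tw\|\ge\|w\|$ for all $w\ge0$. Thus Assumption 3.2 and NSC hold globally with constant one.

The orbits below stay in the unit ball. We may therefore multiply the objective by a smooth cutoff, and the quadratic parts of the constraints by a smooth cutoff in $\zeta$, without changing these orbits. Then Assumption 3.1 holds as well.

**Theorem 4.3. (Accuracy lower bound)** *There is an absolute constant $c>0$ with the following property. Let $0<\alpha\le1/4$, $\beta\ge1$ and $0<\rho\le\beta$, and put $r:=\rho/\alpha$. Then STEP on (4.2) has an admissible start from which*

$$\operatorname{Res}(x^k)\ge c\,\frac{1+\sqrt r}{\beta+r}\quad\text{for all }k\ge0.\tag{4.3}$$

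The proof is in Appendix B.2. For $\alpha=a/\beta$, the right-hand side has the order of

$$\frac{1+\sqrt{\rho\beta}}{\beta(1+\rho)},$$

which is the order of $\mathcal E(\beta,\rho)$. Theorem 3.2 is therefore sharp for every $\rho\in(0,\beta]$.

**Corollary 4.4.** *Let the parameters depend arbitrarily on $\epsilon$, subject to the conditions of Theorem 4.3 and $\alpha\beta\le1$. Use the constraints of (4.2). Suppose that STEP reaches $\operatorname{Res}\le\epsilon$ within $K$ iterations from every admissible start, both for the objective of (4.2) and for every $\Gamma$ with $\|\Gamma\|_{1,1}\le1$. Then*

$$K=\Omega\big(\max\{\epsilon^{-3},\ \beta^{-1}\epsilon^{-4}\}\big).$$

*Proof.* By (4.3), $(1+\sqrt r)/(\beta+r)\le\epsilon/c$. Since $\alpha\beta\le1$ and $\alpha\sqrt r=\sqrt{\alpha\rho}\le1$, we have $\alpha(\beta+r)\le1+\sqrt r$. Hence $\alpha\le\epsilon/c$.

If $\beta<c/(2\epsilon)$, the first inequality forces $r>\beta$, and then $\sqrt r\ge c/(2\epsilon)$. This gives $\alpha\le4\beta\epsilon^2/c^2$. If $\beta\ge c/(2\epsilon)$, the same bound follows from $\alpha\le\epsilon/c$.

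Now take $\Gamma=-\sin(2\epsilon\operatorname{Re}s)$ with $\epsilon\le1/2$, and start at $x^0=0$, $z^0=0$. The residual exceeds $\epsilon$ while $|2\epsilon\operatorname{Re}s|<\pi/3$. Each step changes $2\epsilon\operatorname{Re}s$ by at most $4\alpha\epsilon^2$. Thus $K\ge\pi/(12\alpha\epsilon^2)$. □

## 5 Conclusion

Under MFCQ, whether the multiplier update can replace a growing penalty is decided by error bounds on the faces of the constraint system. When they hold, STEP with a fixed penalty attains the iteration and sample orders of unconstrained optimization. When one of them fails, no constant parameters work for all objectives. In the worst case the accuracy is (1.2), and the iteration complexity is $\Theta(\epsilon^{-3})$.

Our negative results concern constant parameters and worst-case admissible starts. In particular, Theorem 4.3 uses a nonzero initial multiplier, and we do not claim that the constructed orbits attract nearby trajectories. We also leave open the corresponding characterization with a general convex set constraint or regularizer.

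## Appendix

### A. Auxiliary lemmas

In this part, Assumption 4.1 holds and FEB fails. We first find a curve along which the multipliers can move with little effect on the force.

**Lemma A.1.** *There are $S\subseteq[m]$, $\bar x\in\mathcal X_S$ and $c_0\in(0,1]$ with the following property. For every $\varepsilon>0$ there is a 2-Lipschitz curve $c:[0,T]\to\mathbb R^n$, with $0<T\le\varepsilon^2$ and $\|c(t)-\bar x\|\le\varepsilon$, such that for all $t\in[0,T]$:*

*(i) $g_i(c(t))\le-c_0t$ for $i\notin S$, and $\|g_S(c(t))\|\le\varepsilon^2t$;*

*(ii) $\|J_S(c(t))^Tg_S(c(t))\|\le\varepsilon\|g_S(c(t))\|$;*

*(iii) $\|g_S(c(t))\|\le\sigma$, where $\sigma:=\|g_S(c(T))\|>0$.*

*Proof.* Call $S$ *bad* if there are points $x_j$ with

$$q_S(x_j)\to0,\qquad d_j:=\mathbf d(x_j,\mathcal X_S)\in(0,\infty],\qquad\|q_S(x_j)\|/d_j\to0.$$

Since FEB fails, a bad set exists. Choose a maximal one. By boundedness we may assume $x_j\to\bar x\in\mathcal X_S$, so $d_j\to0$.

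For $i\notin S$, we have $\|q_{S\cup\{i\}}(x_j)\|\le\|q_S(x_j)\|+[g_i(x_j)]_-$ and $\mathbf d(x_j,\mathcal X_{S\cup\{i\}})\ge d_j$. The set $S\cup\{i\}$ is not bad. Hence there is $c_0\in(0,1]$ with $g_i(x_j)\le-2c_0d_j$ for all $i\notin S$ and large $j$.

Let $u_j\in\mathcal X_S$ be nearest to $x_j$, and put $\bar c_j(t):=u_j+t(x_j-u_j)/d_j$ for $t\in[0,d_j]$. On this segment, $g$ differs from its linear interpolant by at most $L_Jtd_j/2$. Thus, uniformly in $t$ as $j\to\infty$,

$$g_i(\bar c_j(t))\le-(2c_0-o(1))t\quad(i\notin S),\qquad\|g_S(\bar c_j(t))\|=o(1)\,t.\tag{A.1}$$

We now bend the segment slightly. Let $\bar J:=J_S(\bar x)$, with pseudoinverse $\bar J^\dagger$, and let $Q:=I-\bar J^\dagger\bar J$. The map $\Theta(x):=Qx+\bar J^\dagger g_S(x)$ has derivative $I$ at $\bar x$, so it has a 2-Lipschitz local inverse. Near $\bar x$, the map $\Phi(x):=\Theta^{-1}(Qx)$ is therefore 2-Lipschitz and satisfies

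$$\|\Phi(x)-x\|\le2\|\bar J^\dagger g_S(x)\|.$$

Applying $I-Q$ to $\Theta(\Phi(x))=Qx$ gives $\bar J^\dagger g_S(\Phi(x))=0$. Equivalently, $\bar J^Tg_S(\Phi(x))=0$.

Set $c:=\Phi\circ\bar c_j$ for large $j$. Then $\|c(t)-\bar c_j(t)\|=o(1)\,t$, so (A.1) gives (i). Property (ii) follows from $\bar J^Tg_S(c(t))=0$ and the continuity of $J$. Finally, $g_S(c(d_j))\ne0$. Otherwise $c(d_j)$ would be a point of $\mathcal X_S$ at distance $o(d_j)$ from $x_j$. Taking for $T$ a maximizer of $\|g_S(c(t))\|$ on $[0,d_j]$ gives (iii). □

Now fix $\alpha>0$ and $0<\rho\le\beta$. In the next lemma and in Appendix B.1, constants may depend on these parameters and on $g$, but not on $\varepsilon$. All limits are as $\varepsilon\to0$.

**Lemma A.2.** *Let $l:=\varepsilon\sigma$. For small $\varepsilon$ there is an $N$-periodic sequence $(x^k,z^k)$ that satisfies step 5 of Algorithm 2.1, with $g(x^0)<0$ and $z^0\in[0,l]^m$. If $\rho=\beta$, then $z^0=0$. Moreover, with*

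$$v^k:=\frac{x^k-x^{k+1}}\alpha-\nabla_x\Psi_\beta(x^k,z^k),\qquad W:=\sum_{k=0}^{N-1}\langle v^k,x^{k+1}-x^k\rangle,$$

*we have*

$$\|x^{k+1}-x^k\|+\|v^{k+1}-v^k\|\le Cl,\qquad\max_k\|v^k\|\to0,\qquad N\to\infty,\qquad Nl\to0,\qquad\frac W{Nl^2}\to\infty.$$

*Proof.* Let $u:=c(0)\in\mathcal X_S$. Note that $\sigma\le\varepsilon^4$ and $l\le T$. By MFCQ there is $b$ with $\nabla g_i(\bar x)^Tb\ge2$ for all $i$ active at $\bar x$. For small $\varepsilon$ it follows that

$$g_i(u+lb)\ge l\quad(i\in S),\qquad g_i(u-lb)\le-l\quad(i\in[m]).$$

Put $N_1:=\lceil\varepsilon^{1/4}/l\rceil$, $N_2:=C_2N_1$ and $N_3:=\lceil\sqrt\varepsilon/\sigma\rceil$, where the integer $C_2$ is chosen below. Define $x^1,\dots,x^N$ in four phases.

1. Stay at $u+lb$ for $N_1$ steps.
2. Stay at $c(l)$ for $N_2$ steps.
3. Follow $c$ to $c(T)$ in at most $T/l$ steps, with parameter increments at most $l$. Stay at $c(T)$ for $N_3$ steps. Return to $c(l)$ in the same way.
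4. Stay at $u-lb$ for $N_2$ steps.

Set $x^0=x^N$. Then $\|x^{k+1}-x^k\|\le Cl$, $N\to\infty$ and $Nl=\mathcal O(\varepsilon^{1/4})$.

*The multipliers.* Start from any $z^0\in[0,l]^m$ and apply step 5, which reads

$$z_i^{k+1}=\max\{z_i^k+\rho g_i(x^{k+1}),\ (1-\rho/\beta)z_i^k\}.$$

In particular, $|z_i^{k+1}-z_i^k|\le\rho|g_i(x^{k+1})|$. After phase 1, all entries are at most $C\varepsilon^{1/4}$, and those in $S$ are at least $\rho\varepsilon^{1/4}$.

During phases 2 and 3, the entries outside $S$ do not increase. The total variation of $z_S$ in these phases is at most

$$\rho\big(N_2\varepsilon^2l+2\sigma T/l+N_3\sigma\big)=o(\varepsilon^{1/4}).$$

Hence $z_i^k\ge\beta\sigma$ for $i\in S$ throughout these two phases. For small $\varepsilon$, all entries remain below $C\varepsilon^{1/4}$ on the whole loop, with $C$ independent of $C_2$.

Whenever $g_i(x^{k+1})\le-c_0l$ and $z_i^k\ge l$, the entry $z_i$ decreases by at least $\min\{\rho c_0,\rho/\beta\}\,l$. For a sufficiently large $C_2$, the entries outside $S$ are therefore at most $l$ from the end of phase 2 on. Likewise $z^N\in[0,l]^m$, and $z^N=0$ if $\rho=\beta$. By Brouwer's theorem, the continuous map $z^0\mapsto z^N$ has a fixed point in $[0,l]^m$. We use this point as $z^0$.

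*The force.* Let $\psi^k:=\nabla_x\Psi_\beta(x^k,z^k)$. The bounds above give $\|\psi^k\|=\mathcal O(\varepsilon^{1/4})$. We claim that $\|\psi^{k+1}-\psi^k\|\le Cl$. Since $\nabla_x\Psi_\beta$ is Lipschitz on bounded sets, it suffices to bound

$$\nabla_x\Psi_\beta(x^{k+1},z^{k+1})-\nabla_x\Psi_\beta(x^{k+1},z^k).\tag{A.2}$$

In phases 1, 2 and 4, the point $x^{k+1}$ is within $Cl$ of $u$. If $g_i(u+lb)>0$, then $|g_i(x^{k+1})|\le Cl$, because $g_i(u)\le0$. Otherwise $g_i\le0$ on the whole loop, and so $z_i\le l$ throughout. In both cases $|z_i^{k+1}-z_i^k|\le Cl$, which bounds (A.2).

In phase 3, the entries outside $S$ change by at most $l$. Since $z_i\ge\beta\sigma$ on $S$, no truncation occurs in these entries. Thus (A.2) equals

$$\rho J_S(x^{k+1})^Tg_S(x^{k+1})+\mathcal O(l).$$

By Lemma A.1, the first term has norm at most $\rho\varepsilon\sigma=\rho l$. This proves the claim and the stated bounds on $v^k$.

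*The sum $W$.* Smoothness of $\Psi_\beta$ in each argument and $\rho\le\beta$ give

$$\Psi_\beta(x^{k+1},z^{k+1})-\Psi_\beta(x^k,z^k)\ge\langle\psi^k,x^{k+1}-x^k\rangle-Cl^2+\frac\rho2\|e^k\|^2.$$

The left-hand side sums to zero over a period. During the stay at $c(T)$ we have $\|e^k\|\ge\sigma$. Therefore

$$W\ge\frac\rho2N_3\sigma^2-CNl^2\ge\frac{\rho l}{2\sqrt\varepsilon}-CNl^2.$$

Since $Nl\to0$, we conclude that $W/(Nl^2)\to\infty$. □

### B. Proofs of theorems

#### B.1 Proof of Theorem 4.1

We use Whitney's extension theorem in the following form [18, Chapter VI, Theorem 4]. Suppose that finitely many points $\mathbf x^k\in\mathbb R^d$, numbers $\Gamma_k$ and vectors $\mathbf v^k$ satisfy $|\Gamma_k|,\|\mathbf v^k\|\le\mu$ and, for all $j,k$,

$$\|\mathbf v^j-\mathbf v^k\|\le\mu\|\mathbf x^j-\mathbf x^k\|,\qquad|\Gamma_j-\Gamma_k-\langle\mathbf v^k,\mathbf x^j-\mathbf x^k\rangle|\le\mu\|\mathbf x^j-\mathbf x^k\|^2.$$

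Then there is $\Gamma:\mathbb R^d\to\mathbb R$ with $\Gamma(\mathbf x^k)=\Gamma_k$, $\nabla\Gamma(\mathbf x^k)=\mathbf v^k$ and $\|\Gamma\|_{1,1}\le C_d\mu$. The constant $C_d$ depends only on $d$.

Take the loop of Lemma A.2. It satisfies $\sum_k|\langle v^k,x^{k+1}-x^k\rangle|\to0$, and in particular $W\to0$. Let $s^k\in\mathbb R^2$ run through the vertices of a regular $N$-gon with side $\tau:=\sqrt{\alpha W/N}$. Then $\tau\to0$ and $l=o(\tau)$. Define

$$\mathbf x^k:=(x^k,s^k),\qquad\mathbf v^k:=\Big(v^k,\frac{s^k-s^{k+1}}\alpha\Big),\qquad\Gamma_0:=0,\qquad\Gamma_{k+1}:=\Gamma_k+\langle\mathbf v^k,\mathbf x^{k+1}-\mathbf x^k\rangle.$$

We have $\Gamma_N=W-N\tau^2/\alpha=0$, so these data are $N$-periodic. Both $\max_k|\Gamma_k|$ and $\max_k\|\mathbf v^k\|$ tend to zero. Moreover,

$$\|\mathbf x^{k+1}-\mathbf x^k\|\le2\tau,\qquad\|\mathbf v^{k+1}-\mathbf v^k\|\le Cl+\frac{2\pi\tau}{\alpha N}=o(\tau).$$

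Let $j$ and $k$ have cyclic distance $n_0\le N/2$. The polygon gives $\|\mathbf x^j-\mathbf x^k\|\ge2n_0\tau/\pi$. Summing along the shorter arc gives, uniformly in $j$ and $k$,

$$\|\mathbf v^j-\mathbf v^k\|=o(n_0\tau),\qquad|\Gamma_j-\Gamma_k-\langle\mathbf v^k,\mathbf x^j-\mathbf x^k\rangle|=o(n_0^2\tau^2).$$

Whitney's conditions thus hold with $\mu\to0$. For small $\varepsilon$ we obtain an objective with $\|\Gamma\|_{1,1}\le1$.

By the definition of $\mathbf v^k$, the sequence $(\mathbf x^k,z^k)$ satisfies steps 4 and 5 of Algorithm 2.1 for this objective. Its start is strictly feasible and admissible. The constraints do not involve $s$, so for every $k$,

$$\operatorname{Res}(\mathbf x^k)\ge\|\nabla_s\Gamma(\mathbf x^k)\|=\tau/\alpha>0.\qquad\square$$

#### B.2 Proof of Theorem 4.3

We construct a uniformly rotating orbit. For a small angle $\vartheta>0$ and a radius $\varrho>0$, put

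$$b:=\frac{e^{\mathrm i\vartheta}-1}\alpha,\qquad\mu:=\frac\rho{1-e^{-2\mathrm i\vartheta}}=\frac\rho2(1-\mathrm i\cot\vartheta),\qquad A:=b+\frac b{1+b}.$$

Consider the sequence

$$\zeta^k=\varrho e^{\mathrm ik\vartheta},\qquad s^k=\frac{\zeta^k}{1+b},\qquad t^k=0,\qquad z_j^k=\frac13+\operatorname{Re}\big(\bar\varsigma^{\,j}\mu(\zeta^k)^2\big).$$

Suppose for the moment that

$$3(|\mu|+\beta)\varrho^2\le1.\tag{B.1}$$

Then $z^k\ge0$, and no truncation occurs in steps 4 and 5. The choice of $\mu$ makes step 5 hold. The update of $t$ holds because $\sum_j\bar z_j^k=1$. The update of $s$ holds because $bs^k=\zeta^k-s^k$.

The gradient of $\operatorname{Re}(\bar\varsigma^{\,j}\zeta^2)$ is $2\varsigma^j\bar\zeta$, and $\sum_j\varsigma^j\operatorname{Re}(\bar\varsigma^{\,j}w)=\frac32w$ for $w\in\mathbb C$. Hence $\nabla_\zeta\Psi_\beta=3(\mu+\beta)\varrho^2\zeta^k$. The update of $\zeta$ is therefore equivalent to $A+3(\mu+\beta)\varrho^2=\frac1{20}$. Its imaginary and real parts read

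$$\varrho^2=\frac2{3\rho}\tan\vartheta\,\operatorname{Im}A,\qquad\operatorname{Re}A+3\Big(\beta+\frac\rho2\Big)\varrho^2=\frac1{20}.\tag{B.2}$$

Parametrize $\vartheta$ by $|b|\in(0,1/2]$ through $\cos\vartheta=1-\alpha^2|b|^2/2$. Define $\varrho$ by the first equation in (B.2). We have $\operatorname{Re}b=-\alpha|b|^2/2$ and $|1+b|^2=1+(1-\alpha)|b|^2\in[1,5/4]$. Direct calculation gives

$$\operatorname{Re}A=|b|^2\Big(\frac{1-\alpha/2}{|1+b|^2}-\frac\alpha2\Big),\qquad\tan\vartheta\,\operatorname{Im}A=\frac{\alpha|b|^2}2\Big(1+\frac1{\cos\vartheta}\Big)\Big(1+\frac1{|1+b|^2}\Big).$$

Since $\alpha\le1/4$, it follows that

$$\frac{|b|^2}2\le\operatorname{Re}A\le|b|^2,\qquad\frac{2|b|^2}{3r}\le\varrho^2\le\frac{2|b|^2}r.$$

The left-hand side of the second equation in (B.2) is continuous in $|b|$. It lies between $|b|^2/2$ and $|b|^2(1+9\beta/r)$. By the intermediate value theorem the equation has a solution, and this solution satisfies

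$$\frac r{180(\beta+r)}\le|b|^2\le\frac1{10},\qquad3\beta\varrho^2\le\frac1{20}.$$

Since $\operatorname{Re}\mu>0$, we have $3|\mu|\varrho^2\le3|\mu+\beta|\varrho^2=|\frac1{20}-A|\le\frac1{20}+2|b|$. This verifies (B.1).

The orbit lies in the unit ball. Its start is admissible, because $\|z^0\|\le\sum_jz_j^0=1$ and $\|g(x^0)\|\le\sqrt3\,\varrho^2\le1/\beta$. Finally, the constraints do not involve $s$, and $\max_jg_j(x^k)\ge\varrho^2/2$. Therefore, for every $k$,

$$\operatorname{Res}(x^k)\ge|s^k-\zeta^k|+\frac{\varrho^2}2=\frac{|b|\varrho}{|1+b|}+\frac{\varrho^2}2\ge\frac{|b|^2}3\Big(\frac1{\sqrt r}+\frac1r\Big)\ge\frac{1+\sqrt r}{540(\beta+r)}.\qquad\square$$
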